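\documentclass[11pt,oneside]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{Monotone learning curves for convex penalized linear regression:\\ a sharp threshold beyond Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
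We ask whether optimal regularization removes double descent from convex penalized least squares when the samples are independent and rotationally invariant, but not Gaussian. In the high dimensional limit we find the exact condition. The optimally tuned mean squared error is nonincreasing in the number of samples, for every separable convex penalty with a unique minimizer, every signal distribution and every noise level, if and only if $V\mapsto\mathcal R(-V)$ is concave in logarithmic coordinates, where $\mathcal R$ is the R-transform of the Gram matrix. The condition holds whenever the norms of the samples differ by a factor of at most $3+2\sqrt2$, and this constant cannot be increased. Failure occurs for standard estimators. The optimally tuned LASSO can get worse with more data on a mixture of two isotropic Gaussians, and its learning curve can have any number of peaks on larger mixtures. The tuned nonnegative LASSO can approximate any positive continuous curve on a compact range of sampling ratios above one. The positive result rests on a one-sided form of the replica equations, which gives an explicit rule for retuning the penalty when samples are added.
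\end{abstract}

\section{Introduction}

The error of least squares can grow when samples are added, which is one form of the double descent phenomenon \cite{BHMM}. The usual remedy is to add a convex penalty and tune its strength. We study when this remedy works for the estimator
\begin{equation}\label{problem}
\bx^*_\lambda\in\argmin_{\bx\in\R^N}\ \frac12\|\mathbf y-\bF\bx\|_2^2+\lambda\sum_{i=1}^Nf(x_i),
\qquad \mathbf y=\bF\bx_0+\bw\in\R^M .
\end{equation}
The entries of $\bx_0$ are i.i.d.\ from a prior with finite second moment, those of $\bw$ are i.i.d.\ $\mathcal N(0,\Delta_0)$ with $\Delta_0>0$, and $\bF,\bx_0,\bw$ are independent. We let $M,N\to\infty$ with $M/N\to\alpha$.

Gerbelot, Abbara and Krzakala \cite{GAK} extended the asymptotic error formula of \cite{BM} from Gaussian to rotationally invariant matrices. They used it to display a double descent for a non-Gaussian spectrum, and observed that an $\ell_1$ penalty of moderate size makes the peak disappear. Our goal is to determine how far this observation can be turned into a theorem.

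To speak of adding data, we take the rows of $\bF$ to be i.i.d. A rotationally invariant vector is a random length times a uniform direction, so we use the model
\begin{equation}\label{rows}
\bF_\mu=\sqrt{t_\mu/N}\;\mathbf g_\mu,\qquad \mathbf g_\mu\sim\mathcal N(0,\mathrm{Id}_N),\qquad t_\mu\sim\nu,\qquad \mu=1,\dots,M,
\end{equation}
with all variables independent and $\nu$ compactly supported in $(0,\infty)$. Row $\mu$ has norm $\sqrt{t_\mu}\,(1+o(1))$. The features are isotropic, the model is linear and the noise is homoscedastic. Multiplying $\bF$ and $\mathbf y$ on the left by a Haar matrix does not change \eqref{problem}, so for each $\alpha$ this is an instance of the setting of \cite{GAK}. The objects of interest are
\begin{equation}\label{curve}
E(\alpha,\lambda)=\lim_{N\to\infty}\frac1N\|\bx^*_\lambda-\bx_0\|_2^2,
\qquad E^*(\alpha)=\inf_{\lambda>0}E(\alpha,\lambda).
\end{equation}
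We call $E^*$ the tuned learning curve. The tuning is deterministic and may use $\alpha$, $\nu$, the prior and $\Delta_0$.

\subsection{Main contributions}
\begin{itemize}
\item We characterize the laws $\nu$ for which $E^*$ is nonincreasing for all penalties, priors and noise levels (Theorem~\ref{main}). When the criterion fails, a piecewise linear penalty and a Gaussian prior already give an ascent.
\item We deduce a sharp threshold, $3+2\sqrt2$, on the ratio of the largest to the smallest row norm (Corollary~\ref{threshold}).
\item We construct examples in which the tuned LASSO has any number of peaks, and in which its error has any number of separate valleys as a function of $\lambda$ (Theorem~\ref{lasso}).
\item We show that, with a sign constraint, the peaks can have any height and shape (Theorem~\ref{anycurve}).
\end{itemize}

\subsection{Related works}

\paragraph{Optimal regularization and monotonicity ---}
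Nakkiran, Venkat, Kakade and Ma \cite{NVKM} proved that tuned ridge regression is monotone for isotropic Gaussian data, and gave a low dimensional counterexample with heteroscedastic noise. Patil and Du \cite{PD} proved asymptotic monotonicity of tuned ridge for general covariances. In model \eqref{rows}, tuned ridge is monotone for \emph{every} $\nu$: its error depends only on the second moment of the prior, and it is Bayes optimal for a centered Gaussian prior. The ascents found here are therefore invisible to ridge regression. For the LASSO with Gaussian matrices, Mitra \cite{Mit} computed curves in which regularization removes the peak, and Mousavi, Maleki and Baraniuk \cite{MMB} proved that the asymptotic error is quasi-convex in $\lambda$. Theorem~\ref{lasso} shows that neither property extends to rotationally invariant matrices.

\paragraph{Dependence on the spectrum ---}
The closest work beyond Gaussian matrices is by Tan, Yang and Rush \cite{TYR}. Extending \cite{CM}, they bound the error of convex penalties from below by that of Bayes-VAMP, and prove that this bound is monotone in the Stieltjes transform order on spectra. Adding rows improves the spectrum in that order. Our results concern the tuned error of a given penalty, which their bound does not determine, and show that it does not respect this order in general.

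\paragraph{Multiple descent ---}
Without optimal tuning, multiple peaks are known for least squares \cite{CMBK} and for minimum $\ell_1$-norm interpolation \cite{LW}. The non-monotonicity of that interpolator, studied by Li and Wei \cite{LW}, is an ingredient of our LASSO examples. We choose row norms for which tuning cannot avoid it. A procedure that may discard samples can be made monotone \cite{PKWR}, whereas we only allow $\lambda$ to vary.

\paragraph{Exact asymptotics ---}
The formula of \cite{GAK} was revisited in \cite{LS,TYR}, where it is proved in particular for strongly convex penalties. Related formulas for rows of the form \eqref{rows} appear in \cite{EK,ADLS}. We do not claim the formula as new. Since our examples are not strongly convex, we prove the version we need, using the convex Gaussian min-max theorem in the manner of \cite{TOH,TAH}.

\section{Main Results}

Throughout, a \emph{penalty} is a closed convex function $f:\R\to[0,\infty]$ that vanishes at exactly one point and is finite at more than one point. This includes the LASSO, the elastic net, ridge and bridge penalties, and their sign-constrained versions.

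\subsection{Main theorem}

Let $x_0$ follow the prior and let $z\sim\mathcal N(0,1)$ be independent of it. Write $\prox_{\theta f}(r)=\argmin_x\{\theta f(x)+\frac12(x-r)^2\}$. For $\tau,\theta>0$ put
\[
\eta=\prox_{\theta f}(x_0+\sqrt\tau z),\qquad
\cE=\E(\eta-x_0)^2,\qquad
s=\E\prox'_{\theta f}(x_0+\sqrt\tau z)=\frac{\E[z(\eta-x_0)]}{\sqrt\tau}.
\]
Both $\cE$ and $s$ are positive continuous functions of $(\tau,\theta)$. For $t\sim\nu$ and $u>0$ put
\[
G(u)=\E\frac{t}{t+u},\qquad
\psi(u)=\frac1{G(u)}\,\E\frac{t^2}{(t+u)^2},\qquad
\chi(u)=\frac1{G(u)}\,\E\frac{t}{(t+u)^2}.
\]
The function $G$ decreases strictly from $1$ to $0$, and $0<\psi<1$. Consider the equations in $(\tau,\theta,u)\in(0,\infty)^3$
\begin{subequations}\label{fp}
\begin{align}
\lambda&=\theta us,\label{fpa}\\
s^2\tau&=\alpha\,\E\frac{t\,(t\cE+\Delta_0)}{(t+u)^2},\label{fpb}\\
s&=\alpha G(u).\label{fpc}
\end{align}
\end{subequations}
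These are the equations of \cite[Theorem 1]{GAK} with $\tilde V=1/u$, for the R-transform $\mathcal R(-V)=\alpha\E[t/(1+tV)]$ of $\bF^T\bF$. Given \eqref{fpc}, equation \eqref{fpb} is equivalent to
\begin{equation}\label{short}
s\tau=\psi(u)\,\cE+\chi(u)\,\Delta_0 .
\end{equation}

\begin{proposition}\label{asym}
For all $\alpha,\lambda>0$ the system \eqref{fp} has a solution. For any solution and any choice of minimizer in \eqref{problem}, the limit in \eqref{curve} exists in probability and $E(\alpha,\lambda)=\cE$.
\end{proposition}

Thus $E^*(\alpha)$ is the infimum of $\cE$ over all solutions of \eqref{fpb} and \eqref{fpc}.

\begin{theorem}\label{main}
For a law $\nu$ with compact support in $(0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] The function $v\mapsto\log\mathcal R(-e^v)$ is concave on $\R$; equivalently, $\psi$ is nonincreasing.
\item[(ii)] For every penalty, prior and noise level, $E^*$ is nonincreasing on $(0,\infty)$.
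\item[(iii)] For every finite piecewise linear penalty, every centered Gaussian prior and $\Delta_0=1$, $E^*$ is nonincreasing on $(0,\infty)$.
\end{enumerate}
Moreover, suppose that (i) holds, that $(\tau,\theta,u)$ solves \eqref{fp} at $(\alpha,\lambda)$, and that $\alpha'>\alpha$. Let $u'>u$ be the value for which \eqref{fpb} holds with $(\alpha',u')$ in place of $(\alpha,u)$. Then
\begin{equation}\label{retune}
E(\alpha',\lambda u'/u)\leqslant E(\alpha,\lambda).
\end{equation}
\end{theorem}

\begin{corollary}\label{threshold}
Every tuned learning curve is nonincreasing in each of the following cases.
\begin{enumerate}
\item[(a)] The law $\nu$ is supported in $[t_-,t_+]$ with $\sqrt{t_+/t_-}\leqslant3+2\sqrt2$.
\item[(b)] The function $v\mapsto\PP(\log t>v)$ is log-concave.
\end{enumerate}
The constant in (a) is optimal. For every $K>3+2\sqrt2$, the law $\nu=\frac{K}{K+1}\delta_1+\frac1{K+1}\delta_{K^2}$ has a tuned learning curve with $E^*(\alpha)<E^*(\alpha')$ for some $\alpha<\alpha'$.
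\end{corollary}

Case (b) covers log-normal, gamma, inverse gamma and Pareto laws conditioned on any compact interval. So a wide spread of norms does not cause an ascent by itself, whereas two groups of samples with norms in ratio $6$ can.

\subsection{Applications}

\paragraph{Multiple descent for the tuned LASSO ---}
The penalty used to prove that (iii) implies (i) is built for that purpose. The LASSO fails as well.

\begin{theorem}\label{lasso}
Let $f(x)=|x|$.
\begin{enumerate}
\item[(a)] There are a two-point law $\nu$, a prior, a noise level and $\alpha<\alpha'$ with $E^*(\alpha)<E^*(\alpha')$.
\item[(b)] For every $n$ there are a finitely supported $\nu$, a prior, a noise level and $\alpha_1<\dots<\alpha_{2n+1}$ such that $E^*(\alpha_i)>E^*(\alpha_j)$ whenever $i$ is even and $j$ is odd. In the same example, some sublevel set of $\lambda\mapsto E(\alpha_1,\lambda)$ has at least $n$ connected components.
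\end{enumerate}
\end{theorem}

The signals in these examples have a few large entries on a Gaussian background. The ascents that the proof produces are small. We do not determine the threshold on the row norms for the LASSO alone; by Corollary~\ref{threshold} it is at least $3+2\sqrt2$.

\paragraph{Arbitrary learning curves ---}
Over the whole class of penalties, the height of the peaks has no bound.

\begin{theorem}\label{anycurve}
Let $f(x)=x$ for $x\geqslant0$ and $f(x)=\infty$ for $x<0$. Let $\varphi$ be a positive continuous function on a compact interval $I\subset(1,\infty)$, and let $\delta>0$. There are a law $\nu$, a two-point prior and a noise level such that $\sup_I|E^*-\varphi|\leqslant\delta$.
\end{theorem}

Here a small fraction of the true coefficients violates the sign constraint. Theorems~\ref{lasso} and~\ref{anycurve} are proved in appendix~\ref{examples}.

\subsection{Sketch of Proof}

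The quantity $s$ counts degrees of freedom per coordinate. By \eqref{fpc}, a sample of squared norm $t$ uses $t/(t+u)$ of them, so samples with $t\gg u$ are nearly interpolated. Adding data at fixed $s$ increases $u$. In \eqref{short} this always lowers the weight $\chi$ of the measurement noise. It may raise the weight $\psi$ with which the estimation error feeds back into the effective noise. This happens when samples of large norm become numerous enough to use up the degrees of freedom.

The proof has three steps. (1) We show that if \eqref{fpc} is relaxed to an inequality, then $\cE$ is still an upper bound on the error. (2) When $\psi$ is nonincreasing, a solution at $\alpha$ gives such a relaxed solution at every $\alpha'>\alpha$. (3) For the converse, we construct penalties whose tuned error is, in a limit, an increasing function of $\psi$. Any increase of $\psi$ then appears in a learning curve.

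\section{A one-sided form of the replica equations}

The next lemma is related to the comparison in \cite{CM}, where adding a quadratic term centered at the true signal can only lower the error.

\begin{lemma}\label{onesided}
Suppose that $(\tau,\theta,u)$ satisfies \eqref{fpa}, \eqref{fpb} and $s\leqslant\alpha G(u)$. Then, for each $\delta>0$, with probability tending to one every minimizer in \eqref{problem} satisfies $\|\bx^*_\lambda-\bx_0\|/\sqrt N\leqslant\sqrt\cE+\delta$. If $s=\alpha G(u)$, it also satisfies $\|\bx^*_\lambda-\bx_0\|/\sqrt N\geqslant\sqrt\cE-\delta$.
\end{lemma}

We use the convex Gaussian min-max theorem \cite{TOH}. Let $\boldsymbol\Gamma\in\R^{M\times N}$, $\bxi\in\R^M$ and $\bz\in\R^N$ have i.i.d.\ standard Gaussian entries. For compact sets $\mathcal A,\mathcal B$ and a continuous function $\Omega$ on $\mathcal A\times\mathcal B$, put
\begin{align*}
\Phi&=\min_{\bh\in\mathcal A}\max_{\bv\in\mathcal B}\ \{-\langle\bv,\boldsymbol\Gamma\bh\rangle+\Omega(\bh,\bv)\},\\
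\tilde\Phi&=\min_{\bh\in\mathcal A}\max_{\bv\in\mathcal B}\ \{\|\bh\|\langle\bxi,\bv\rangle-\|\bv\|\langle\bz,\bh\rangle+\Omega(\bh,\bv)\}.
\end{align*}
Then $\PP(\Phi<c)\leqslant2\PP(\tilde\Phi\leqslant c)$ for all $c$. If both sets are convex and $\Omega$ is convex-concave, then also $\PP(\Phi>c)\leqslant2\PP(\tilde\Phi\geqslant c)$.

\begin{proof}[Proof of Lemma~\ref{onesided}]
All limits are in probability. Write $f(\bx)=\sum_if(x_i)$, $\bT=\mathrm{diag}(t_\mu)$, $R_0=\sqrt\cE$ and $b_0=s\sqrt\tau$. For $\bh=\bx-\bx_0$ let $R=\|\bh\|/\sqrt N$ and $b=\langle\bz,\bh\rangle/N$. The objective is
\[
L(\bh)=\max_{\bp}\Big\{\langle\bp,\bw-\bF\bh\rangle-\tfrac12\|\bp\|^2\Big\}+\lambda f(\bx_0+\bh).
\]
On the ball $R\leqslant R_0+1$ we may restrict to $\|\bp\|\leqslant C\sqrt N$ for a large constant $C$, with probability tending to one. Conditionally on $(\bT,\bw,\bx_0)$, and with $\bv=\bT^{1/2}\bp/\sqrt N$, the auxiliary objective is
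\begin{align*}
\tilde L(\bh)&=\max_{\|\bp\|\leqslant C\sqrt N}\mathcal K(\bh,\bp)+\lambda f(\bx_0+\bh),\\
\mathcal K(\bh,\bp)&=\langle\bp,\bw+R\,\bT^{1/2}\bxi\rangle-\tfrac12\|\bp\|^2-b\sqrt N\|\bT^{1/2}\bp\|.
\end{align*}

\emph{A candidate pair.} Set
\[
\bh^\circ=\prox_{\theta f}(\bx_0+\sqrt\tau\bz)-\bx_0,\qquad
\bp^\circ=u(\bT+u)^{-1}(\bw+R_0\bT^{1/2}\bxi),
\]
so that $\bw+R_0\bT^{1/2}\bxi=\bp^\circ+\bT\bp^\circ/u$. By the law of large numbers, $(R,b)\to(R_0,b_0)$ at $\bh^\circ$, and
\[
\frac{\|\bT^{1/2}\bp^\circ\|}{\sqrt N}\to ub_0,\qquad
\frac{\langle\bp^\circ,\bT^{1/2}\bxi\rangle}N\to R_0u\alpha G(u),
\]
where the first limit uses \eqref{fpb}. Also $\|\bp^\circ\|^2/(2N)\to\ell_0$ and $f(\bx_0+\bh^\circ)/N\to f_0$ for finite constants $\ell_0,f_0$. The second is finite because $\theta f(\prox_{\theta f}(r))\leqslant\frac12(r-\argmin f)^2$. Let $L_0=\ell_0+\lambda f_0$.

At $\bh^\circ$ we have $b>0$ with probability tending to one. Insert $\|\bT^{1/2}\bp\|\geqslant\langle\bT\bp^\circ,\bp\rangle/\|\bT^{1/2}\bp^\circ\|$ into $\mathcal K$ and maximize the resulting quadratic in $\bp$. This gives
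\begin{equation}\label{upper}
\tilde L(\bh^\circ)/N\leqslant L_0+o(1).
\end{equation}

\emph{A lower bound on the ball.} Let $\mathbf d=\bT^{1/2}\bxi-\gamma\bw$, where $\gamma=R_0\E[t^2/(t+u)]/(\Delta_0G(u))$. Then $\langle\bT\bp^\circ,\mathbf d\rangle=o(N)$. Hence, uniformly over $R\leqslant R_0+1$ and $|\epsilon|\leqslant1$,
\[
\frac{\mathcal K(\bh,\bp^\circ+\epsilon\mathbf d)}N
=\ell_0-ub_0(b-b_0)+(R-R_0)\big(R_0u\alpha G(u)+\epsilon\alpha\E t\big)+O(\epsilon^2)+o(1).
\]
The vector $(\sqrt\tau\bz-\bh^\circ)/\theta$ is a subgradient of $f$ at $\bx_0+\bh^\circ$, and $\lambda/\theta=us$. With the Cauchy--Schwarz inequality this yields
\[
\lambda f(\bx_0+\bh)/N\geqslant\lambda f_0+ub_0(b-b_0)-usR_0(R-R_0)-o(1).
\]
Add the last two displays and take $\epsilon$ to be a small positive multiple of $R-R_0$. For some $c>0$, uniformly on the ball,
\begin{equation}\label{lower}
\tilde L(\bh)/N\geqslant L_0+R_0u\big(\alpha G(u)-s\big)(R-R_0)+c(R-R_0)^2-o(1).
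\end{equation}

\emph{Conclusion.} Take $\delta<1$ and let $\mathcal A=\{R\leqslant R_0+1,\ \lambda f(\bx_0+\bh)\leqslant(L_0+1)N\}$. This set is compact and convex. The penalty is continuous on it, since a closed convex function of one variable is continuous on its domain. By \eqref{upper} and the min-max theorem, $\min_{\mathcal A}L/N\leqslant L_0+o(1)$. By \eqref{lower} and the same theorem, $L/N\geqslant L_0+c\delta^2-o(1)$ on $\mathcal A\cap\{R\geqslant R_0+\delta\}$. Points of the ball outside $\mathcal A$ have $L/N>L_0+1$. So $L$ exceeds $\min_{\mathcal A}L$ on the whole shell $R_0+\delta\leqslant R\leqslant R_0+1$, and by convexity beyond it. If $s=\alpha G(u)$, the same argument excludes $R\leqslant R_0-\delta$.
\end{proof}

\begin{lemma}\label{exist}
For all $\alpha,\lambda>0$ the system \eqref{fp} has a solution.
\end{lemma}

\emph{Proof.} See appendix~\ref{existence}. Lemmas~\ref{onesided} and~\ref{exist} together prove Proposition~\ref{asym}.

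\section{Proof of Theorem~\ref{main}}

We have $\mathcal R(-1/u)=\alpha uG(u)$ and $d\log G/d\log u=\psi-1$, so the two forms of (i) agree. Clearly (ii) implies (iii).

\paragraph{The criterion is sufficient ---}
By the Cauchy--Schwarz inequality, $G'^2\leqslant GG''/2$. Hence $\chi=-G'/G$ is nonincreasing for every $\nu$. Assume (i), and let $(\tau,\theta,u)$ solve \eqref{fp} at $(\alpha,\lambda)$. The expectation in \eqref{fpb} decreases strictly to zero in $u$. So for $\alpha'>\alpha$ there is a unique $u'>u$ with
\[
\alpha'G(u')\big[\psi(u')\cE+\chi(u')\Delta_0\big]=s^2\tau=\alpha G(u)\big[\psi(u)\cE+\chi(u)\Delta_0\big].
\]
The bracket on the left is at most the one on the right. Therefore $\alpha'G(u')\geqslant\alpha G(u)=s$. Lemma~\ref{onesided} applies to $(\tau,\theta,u')$ at ratio $\alpha'$ and strength $\theta u's=\lambda u'/u$, and gives \eqref{retune}. Taking the infimum over $\lambda$ proves (ii).

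\paragraph{The criterion is necessary ---}
For $m>1$ take $\Delta_0=1$, the prior $\mathcal N(0,m)$ and the penalty
\[
f_m(x)=(|x|-1)_++(x+1)/m^2,
\]
which vanishes only at $-1$. Let $H(u)=G(u)\psi(u)=\E[t^2/(t+u)^2]$, a strictly decreasing function. Fix $u_0>0$ and put $\gamma=2/(\pi H(u_0))$. We claim that
\begin{equation}\label{readoff}
\lim_{m\to\infty}\big(E^*(\gamma/m)-m\big)=1-2\gamma G(u_0)=1-\frac4{\pi\psi(u_0)}.
\end{equation}
The number $\gamma$ increases strictly with $u_0$. So if $\psi(u_0)<\psi(u_1)$ for some $u_0<u_1$, then \eqref{readoff} gives an ascent for large $m$. This proves that (iii) implies (i).

To prove the claim, write $x_0+\sqrt\tau z=\sqrt{m+\tau}\,Z$ with $Z$ standard Gaussian. Almost everywhere, the proximal map has slope $0$ where $|\eta|=1$ and slope $1$ elsewhere. Gaussian integration by parts gives
\begin{equation}\label{stein}
s=\PP(|\eta|\ne1),\qquad \E[Z\eta]=s\sqrt{m+\tau},\qquad \cE-m=\E\eta^2-2ms .
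\end{equation}

\emph{Lower bound.} It suffices to consider solutions at $\alpha=\gamma/m$ with $\cE\leqslant m+1$, and the estimates below are uniform over them. By \eqref{fpc}, $ms=\gamma G(u)\leqslant\gamma$. Thus $1-\gamma/m\leqslant\E\eta^2\leqslant1+2\gamma$ and $\cE\geqslant m-2\gamma$. Since $\PP(|\eta|\neq1)\to0$,
\[
s\sqrt\tau\leqslant\E[Z\eta]\leqslant\E|Z|+\big(\E[Z^2\mathbf 1_{|\eta|\ne1}]\;\E\eta^2\big)^{1/2}=\sqrt{2/\pi}+o(1).
\]
On the other hand, \eqref{fpb} gives $s^2\tau\geqslant\gamma(1-2\gamma/m)H(u)$. Hence $H(u)\leqslant H(u_0)+o(1)$, so $u\geqslant u_0-o(1)$. By \eqref{stein}, $\cE-m\geqslant1-2\gamma G(u_0)-o(1)$.

\emph{Upper bound.} Take $\theta=m^2$ and $\tau=\omega m^2$. With $r=\sqrt{m+\tau}\,Z-1$, we have $\eta=\mathrm{sign}(r)$ when $1\leqslant|r|\leqslant1+m^2$, and $|\eta|\leqslant|r|$ always. So $\eta\to\mathrm{sign}(Z)$ in $L^2$, locally uniformly in $\omega>0$. By \eqref{stein},
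\[
ms\to\sqrt{2/(\pi\omega)},\qquad s^2\tau\to2/\pi,\qquad \cE-m\to1-2\sqrt{2/(\pi\omega)} .
\]
Define $\omega_0$ by $\sqrt{2/(\pi\omega_0)}=\gamma G(u_0)$. For $\omega$ near $\omega_0$ and large $m$, equation \eqref{fpc} determines $u$ as a continuous function of $\omega$. It converges to a strictly increasing function $u(\omega)$ with $u(\omega_0)=u_0$. The difference of the two sides of \eqref{fpb} converges to $2/\pi-\gamma H(u(\omega))$, which changes sign at $\omega_0$. So \eqref{fpb} has a root $\omega_m\to\omega_0$. At this solution $\cE-m\to1-2\gamma G(u_0)$, which proves \eqref{readoff} and Theorem~\ref{main}. \qed

\paragraph{The constant $3+2\sqrt2$ ---}
We now prove Corollary~\ref{threshold}. Let $Y=t/(t+u)$, and let $\mathrm{Var}_*$ denote variance under the law with density $Y/\E Y$. Under this law $Y$ has mean $\psi$. Differentiating $\psi=\E Y^2/\E Y$, with $dY/d\log u=-Y(1-Y)$, gives
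\begin{equation}\label{dpsi}
\frac{d\psi}{d\log u}=2\,\mathrm{Var}_*(Y)-\psi(1-\psi).
\end{equation}
Let $t_+/t_-=K^2$ and $y_\pm=t_\pm/(t_\pm+u)$. As $(y_+-Y)(Y-y_-)\geqslant0$, we have $\mathrm{Var}_*(Y)\leqslant(y_+-\psi)(\psi-y_-)$. Put $a=\psi/(1-\psi)$, and write the odds of $y_+$ and $y_-$ as $ak_+$ and $a/k_-$. Then $k_\pm\geqslant1$, $k_+k_-=K^2$, and
\[
\frac{(y_+-\psi)(\psi-y_-)}{\psi(1-\psi)}=\frac{a(k_+-1)(k_--1)}{(1+ak_+)(a+k_-)}\leqslant\Big(\frac{K-1}{K+1}\Big)^2 .
\]
We used $k_++k_-\geqslant2K$ in the numerator and $(1+ak_+)(a+k_-)\geqslant a(1+K)^2$ in the denominator. The right side is at most $1/2$ exactly when $K\leqslant3+2\sqrt2$, so \eqref{dpsi} proves (a).

For the two-point law of the corollary and $u=K$, the tilted law of $Y$ is uniform on $\{\frac1{K+1},\frac K{K+1}\}$. Then \eqref{dpsi} equals $\frac12(\frac{K-1}{K+1})^2-\frac14$, which is positive for $K>3+2\sqrt2$. So (i) fails.

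For (b), note that $v\mapsto G(e^v)$ is the convolution of $v\mapsto\PP(\log t>v)$ with the standard logistic density. A convolution of log-concave functions is log-concave \cite{Pre}, so (i) holds. \qed

\section{A note on non-separable penalties}

The proof of Lemma~\ref{onesided} uses separability only for continuity and for three laws of large numbers. Let $f_N:\R^N\to[0,\infty)$ be convex and coercive, and put $\bh^\circ=\prox_{\theta f_N}(\bx_0+\sqrt\tau\bz)-\bx_0$. Suppose that, for a given $(\tau,\theta)$,
\[
\|\bh^\circ\|^2/N\to\cE,\qquad\langle\bz,\bh^\circ\rangle/N\to s\sqrt\tau>0,\qquad f_N(\bx_0+\bh^\circ)/N\to f_0
\]
in probability, with finite deterministic limits. Then the lemma holds with the same proof. If these numbers solve \eqref{fp} at $(\alpha,\lambda)$ and $\nu$ satisfies (i), the error at $(\alpha,\lambda)$ tends to $\cE$, and the error at $(\alpha',\lambda u'/u)$ is at most $\cE+o(1)$.

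This also covers correlated features $\mathbf g_\mu\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ invertible. One applies it to the penalty $f_N(\boldsymbol\Sigma^{-1/2}\,\cdot)$ and the signal $\boldsymbol\Sigma^{1/2}\bx_0$. The error being compared is then the prediction error $\|\boldsymbol\Sigma^{1/2}(\bx^*_\lambda-\bx_0)\|^2/N$.

\begin{thebibliography}{NVKM21}
\small
\bibitem[ADLS24]{ADLS} U.~Adomaityte, L.~Defilippis, B.~Loureiro and G.~Sicuro. High-dimensional robust regression under heavy-tailed data: asymptotics and universality. \emph{J. Stat. Mech.}, 2024.
\bibitem[BHMM19]{BHMM} M.~Belkin, D.~Hsu, S.~Ma and S.~Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116, 2019.
\bibitem[BM12]{BM} M.~Bayati and A.~Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inf. Theory}, 58, 2012.
\bibitem[CM22]{CM} M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.
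\bibitem[CMBK21]{CMBK} L.~Chen, Y.~Min, M.~Belkin and A.~Karbasi. Multiple descent: design your own generalization curve. \emph{NeurIPS}, 2021.
\bibitem[EK18]{EK} N.~El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 2018.
\bibitem[GAK20]{GAK} C.~Gerbelot, A.~Abbara and F.~Krzakala. Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. arXiv:2002.04372, 2020.
\bibitem[LS23]{LS} Y.~Li and P.~Sur. Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810, 2023.
\bibitem[LW21]{LW} Y.~Li and Y.~Wei. Minimum $\ell_1$-norm interpolators: precise asymptotics and multiple descent. arXiv:2110.09502, 2021.
\bibitem[Mit19]{Mit} P.~P.~Mitra. Understanding overfitting peaks in generalization error: analytical risk curves for $l_2$ and $l_1$ penalized interpolation. arXiv:1906.03667, 2019.
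\bibitem[MMB18]{MMB} A.~Mousavi, A.~Maleki and R.~G.~Baraniuk. Consistent parameter estimation for LASSO and approximate message passing. \emph{Ann. Statist.}, 46, 2018.
\bibitem[NVKM21]{NVKM} P.~Nakkiran, P.~Venkat, S.~Kakade and T.~Ma. Optimal regularization can mitigate double descent. \emph{ICLR}, 2021.
\bibitem[PD23]{PD} P.~Patil and J.-H.~Du. Generalized equivalences between subsampling and ridge regularization. \emph{NeurIPS}, 2023.
\bibitem[PKWR22]{PKWR} P.~Patil, A.~K.~Kuchibhotla, Y.~Wei and A.~Rinaldo. Mitigating multiple descents: a model-agnostic framework for risk monotonization. arXiv:2205.12937, 2022.
\bibitem[Pr\'e73]{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
\bibitem[TAH18]{TAH} C.~Thrampoulidis, E.~Abbasi and B.~Hassibi. Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
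\bibitem[TOH15]{TOH} C.~Thrampoulidis, S.~Oymak and B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem[TYR26]{TYR} B.~Tan, A.~Yang and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{exist}}\label{existence}

Let $t\sim\nu$, $w\sim\mathcal N(0,\Delta_0)$ and $\xi\sim\mathcal N(0,1)$ be independent. Define
\[
\Lambda(R,b)=\sup_{p\in L^2(t,w,\xi)}\Big\{\alpha\E\big[p(w+R\sqrt t\,\xi)-\tfrac12p^2\big]-b\,(\alpha\E[tp^2])^{1/2}\Big\}.
\]
This function is finite, nonnegative, convex and nonincreasing in $b$. It is even in $R$, hence nondecreasing in $R\geqslant0$. Therefore
\[
J(h)=\Lambda(\|h\|,\E[zh])+\lambda\E f(x_0+h),\qquad h\in L^2(x_0,z),
\]
is convex and lower semicontinuous. It is finite at $h=\argmin f-x_0$.

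The sublevel sets of $J$ are bounded. Indeed $f(x)\geqslant c|x|-C$ for some $c>0$, so $\E|h|$ is bounded on such a set. The choice $p=\sqrt t\,\xi$ gives $\Lambda(R,b)\geqslant c_1R-c_2b-C$ with $c_1,c_2>0$. Finally $\E[zh]\leqslant\|z\mathbf 1_{|z|>n}\|\,\|h\|+n\E|h|$, and we take $n$ large.

So $J$ has a minimizer $h$. Put $R=\|h\|$ and $b=\E[zh]$. Replacing $h(x_0,z)$ by $h(x_0,-z)$ if necessary, we may assume $b\geqslant0$. The expression defining $\Lambda(R,b)$ is then strongly concave in $p$, with a unique maximizer $p$. The coefficients of $R$ and $b$ are Lipschitz in $p$, so $\Lambda$ is differentiable at $(R,b)$, with gradient $(A,-B)$ where
\[
A=\alpha\E[p\sqrt t\,\xi],\qquad B=(\alpha\E[tp^2])^{1/2}.
\]
Differentiating along segments from $h$ shows that $h$ minimizes
\begin{equation}\label{linearized}
h'\mapsto A\|h'\|-B\,\E[zh']+\lambda\E f(x_0+h').
\end{equation}

If $p=0$, then $A=B=0$ and $x_0+h=\argmin f$. This forces $b=0$ and $p=w+R\sqrt t\,\xi\ne0$, a contradiction. Hence $B>0$, and stationarity in $p$ gives $p=(w+R\sqrt t\,\xi)/(1+tV)$ with $V=b/B$. Thus $A=RA_1$, where $A_1=\alpha\E[t/(1+tV)]>0$.

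We have $R\|h'\|\leqslant\frac12(R^2+\|h'\|^2)$, with equality at $h$. So $h$ still minimizes \eqref{linearized} when its first term is replaced by $\frac12A_1\|h'\|^2$. This means that
\[
x_0+h=\prox_{\theta f}(x_0+\sqrt\tau z),\qquad\theta=\lambda/A_1,\quad\sqrt\tau=B/A_1 .
\]
Then $R^2=\cE$ and $b=s\sqrt\tau>0$, so $V=s/A_1>0$. Put $u=1/V$. The identities $\lambda=\theta A_1$, $b^2=V^2B^2$ and $s=VA_1$ are \eqref{fpa}, \eqref{fpb} and \eqref{fpc}. \qed

\section{The LASSO and the nonnegative LASSO}\label{examples}

In this appendix a \emph{solution} means a solution of \eqref{fpc} and \eqref{short}, with $\lambda$ defined by \eqref{fpa}.

\begin{lemma}\label{compact}
Let $f$ be the penalty of Theorem~\ref{lasso} or~\ref{anycurve}, and let the prior have mass at least $\rho$ at a point $A>\sqrt{2C/\rho}$. Every solution with $\cE\leqslant C$ and $\chi(u)\Delta_0\leqslant1$ satisfies $\theta^2\leqslant2C/\rho$, $s\geqslant\rho/2$ and $\tau\leqslant2(C+1)/\rho$.
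\end{lemma}

\begin{proof}
On $\{x_0=A,z\leqslant0\}$ we have $\eta\leqslant(A-\theta)_+$, so $\cE\geqslant\frac\rho2\min(\theta,A)^2$. This gives the first bound, and $\theta<A$. On $\{x_0=A,z>0\}$ the proximal map then has slope one, so $s\geqslant\rho/2$. The last bound follows from \eqref{short}.
\end{proof}

\subsection{Widely separated row norms}

Fix $\rho\in(0,1)$. For $\vartheta>0$ let $\sigma_0=\PP(|z|>\vartheta)$ and $\sigma_2=\E(|z|-\vartheta)_+^2$, and for $\kappa\in[0,1]$ put
\[
S=\rho+(1-\rho)\sigma_0,\qquad D=\rho(1+\vartheta^2)+(1-\rho)\sigma_2,\qquad
e(\vartheta,\kappa)=\frac{S\,(1-2S+D)}{\big(S-(1-\kappa)D\big)_+}.
\]
Since $\sigma_0=\E[|z|(|z|-\vartheta)_+]$, we have $\sigma_0^2\leqslant\sigma_2$ and $S^2\leqslant D$. So the numerator of $e$ is positive, and $e$ is continuous with values in $(0,\infty]$. The standard Gaussian tail estimates give
\begin{equation}\label{tail}
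\sigma_2/\sigma_0\sim2/\vartheta^2\sim1/\log(1/\sigma_0)\qquad(\vartheta\to\infty).
\end{equation}
Fix a partition $0=P_0<\dots<P_J=1$, and define a continuous function $k:(0,1]\to[0,1)$ by
\[
k(g)=\frac{(g-P_{j-1})(P_j-g)}{g\,(P_j-P_{j-1})},\qquad g\in[P_{j-1},P_j].
\]
For $\rho<\alpha<1$, let $e_\alpha(\vartheta)=e(\vartheta,k(S(\vartheta)/\alpha))$ on the set $\{S(\vartheta)\leqslant\alpha\}$. Consider the LASSO with
\[
\nu=\sum_{j=1}^J(P_j-P_{j-1})\,\delta_{\epsilon^{2j}},\qquad\Delta_0=\epsilon^{2J+1},\qquad x_0\sim(1-\rho)\mathcal N(0,1)+\rho\,\delta_{1/\epsilon}.
\]

\begin{lemma}\label{limit}
As $\epsilon\to0$, the following hold.
\begin{enumerate}
\item[(a)] Every sequence of solutions with bounded $\cE$ has a subsequence along which $\theta/\sqrt{1+\tau}\to\vartheta$, with $S(\vartheta)\leqslant\alpha$ and $\cE\to e_\alpha(\vartheta)$. If $S(\vartheta)/\alpha\in(P_{j-1},P_j)$, then $\lambda/\epsilon^{2j}$ has a positive finite limit along it.
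\item[(b)] If $S(\vartheta)<\alpha$ and $e_\alpha(\vartheta)<\infty$, then for all small $\epsilon$ there is a solution with $\theta/\sqrt{1+\tau}=\vartheta$, and these solutions can be chosen so that $\cE\to e_\alpha(\vartheta)$.
\end{enumerate}
In particular $E^*(\alpha)\to\inf e_\alpha$.
\end{lemma}

\begin{proof}
Given $u$, choose $j$ such that $\epsilon^{2j}$ is closest to $u$ on a logarithmic scale, and let $y=\epsilon^{2j}/(\epsilon^{2j}+u)$. The ratio $t/(t+u)$ is within $\epsilon$ of $1$ at the larger atoms and within $\epsilon$ of $0$ at the smaller ones. Hence
\[
G=P_{j-1}+(P_j-P_{j-1})y+O(\epsilon),\qquad G\,(1-\psi)=(P_j-P_{j-1})\,y(1-y)+O(\epsilon).
\]
So $1-\psi(u)=k(G(u))+o(1)$ uniformly on $\{G(u)\geqslant\rho/2\}$. Also $\chi\Delta_0\leqslant\epsilon$.

Let $(\tau,\theta)$ be bounded and put $\vartheta=\theta/\sqrt{1+\tau}$. The Gaussian part of the prior has error $1-2\sigma_0+(1+\tau)\sigma_2$, and the atom has error $\tau+\theta^2+o(1)$. Thus, uniformly,
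\begin{equation}\label{lassoscalar}
s=S+o(1),\qquad\cE=(1+\tau)D+1-2S+o(1).
\end{equation}

For (a), Lemma~\ref{compact} lets us pass to a subsequence on which $(\tau,\theta)$ converges. By \eqref{fpc}, $S\leqslant\alpha<1$ in the limit, so $\vartheta>0$. Equation \eqref{short} becomes $S\tau=(1-k)\cE$, and eliminating $\tau$ with \eqref{lassoscalar} gives $\cE=e_\alpha(\vartheta)$. If $S/\alpha\in(P_{j-1},P_j)$, then $y$ converges in $(0,1)$. So $u/\epsilon^{2j}$ has a positive finite limit, and so does $\lambda/\epsilon^{2j}$.

For (b), set $\theta=\vartheta\sqrt{1+\tau}$ and define $u$ by \eqref{fpc}. The difference of the two sides of \eqref{short} is continuous in $\tau$. It converges locally uniformly to $\tau(S-(1-k)D)-(1-k)(1-2S+D)$. This is an increasing affine function with a positive root, so the intermediate value theorem gives the required solutions.
\end{proof}

\subsection{Proof of Theorem~\ref{lasso}}

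\paragraph{Two row norms ---}
Take the partition $0<q<1$, with $\rho=q^2$ and $\alpha=q^c$ for a fixed $c\in(\frac12,\frac32)$. Let $\ell=\log(1/q)$. We show that
\begin{equation}\label{twopoint}
\inf e_\alpha-1\sim\frac{4\sqrt q}{(2c+1)\,\ell}\qquad(q\to0).
\end{equation}
The right side decreases in $c$, hence increases in $\alpha$. Part (a) then follows from Lemma~\ref{limit}, by fixing two values of $c$, then a small $q$, then a small $\epsilon$.

Put $g=S/\alpha$ and $X=(1-k(g))D/S$, so that
\[
e_\alpha=\frac{1-2S+D}{(1-X)_+}\geqslant(1-2\alpha)(1+X),\qquad\text{with }\alpha=o(\sqrt q/\ell).
\]
If $g\leqslant q$, then $1-k=g/q$ and $X=D/(\alpha q)\geqslant q^{1-c}\geqslant\sqrt q$. If $g\geqslant q$, then
\[
1-k(g)=\frac{q/g+g-2q}{1-q}=(1+o(1))\,(q/g+g).
\]
Moreover $D/S\geqslant(1-o(1))/\log(1/S)$. Indeed $D/S\geqslant\frac12$ when $\sigma_0\leqslant\rho$, and otherwise $\sigma_0\geqslant S/2$ and $D/S\geqslant\sigma_2/\sigma_0$, to which \eqref{tail} applies.

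Since $\log(1/S)\leqslant2\ell$, we obtain $X\geqslant(\frac12-o(1))\sqrt q$ unless $g\in[\sqrt q/\ell,\sqrt q\,\ell]$. In that interval $\log(1/S)\sim(c+\frac12)\ell$, so $X\geqslant(2-o(1))\sqrt q/((c+\frac12)\ell)$. At $g=\sqrt q$ we have $\rho(1+\vartheta^2)=O(q^2\ell)=o(S/\ell)$, so this bound is asymptotically attained, with $D\leqslant S\leqslant\alpha$. This proves \eqref{twopoint}.

\paragraph{Any number of peaks ---}
For $\rho=0$ and large $\vartheta$, the formula for $e$ gives
\[
e(\vartheta,0)-1=\frac{\sigma_2(1+\sigma_0)-2\sigma_0^2}{\sigma_0-\sigma_2}.
\]
By \eqref{tail}, this is positive and tends to zero. So there are $0<\vartheta_1<\vartheta_2$ with $e(\vartheta_2,0)<e(\vartheta_1,0)<\infty$. Fix $\rho>0$ small enough that this remains true.

Now $e(\vartheta,0)=\infty$ for large $\vartheta$. Let $e_*$ be the minimum of $e(\cdot,0)$ on $[\vartheta_1,\infty)$, attained on a compact set $\Theta\subset(\vartheta_1,\infty)$. On each maximal interval where it is finite, $e(\cdot,0)$ is analytic and tends to infinity at the right end. Hence $\Theta$ is finite. Pick $\vartheta_*\in\Theta$ and put $S_*=S(\vartheta_*)$. Choose
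\[
S_*<\alpha_1<\dots<\alpha_{2n+1}<S(\vartheta_1)
\]
such that $S_*\alpha_i/\alpha_j\notin S(\Theta)$ for all even $i$ and odd $j$. A generic choice works.

For small $\delta$, build the partition as follows. Starting at each point $S_*/\alpha_j$ with $j$ odd, place $n$ consecutive \emph{wide} intervals of length $\delta$. Cut the rest of $[0,1]$ into intervals of length at most $\delta^2$. On $[\rho,1]$ we have $k=O(\delta)$ everywhere and $k=O(\delta^2)$ outside the wide intervals. At the midpoint of a wide interval, $k\geqslant\delta/4$. Near $\Theta\times\{0\}$ the function $e$ is smooth, with $\partial_\kappa e<0$.

Let $i$ be even. The values of $\vartheta$ with $e_{\alpha_i}(\vartheta)\leqslant e_*$ lie in a fixed compact subset of $[\vartheta_1,\infty)$, because $e\geqslant1-2S+D$. They approach $\Theta$ as $\delta\to0$, because $k=O(\delta)$. By the choice of the ratios, $S(\vartheta)/\alpha_i$ then avoids the wide intervals. Hence
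\[
\inf e_{\alpha_i}\geqslant e_*-O(\delta^2).
\]
Let $j$ be odd, and choose $\vartheta$ so that $S(\vartheta)/\alpha_j$ is the midpoint of any of its $n$ wide intervals. Then $\vartheta=\vartheta_*+O(\delta)$, so $e(\vartheta,0)=e_*+O(\delta^2)$. For a constant $c>0$ and small $\delta$,
\[
e_{\alpha_j}(\vartheta)\leqslant e_*-c\delta .
\]
Fix a small $\delta$ and then a small $\epsilon$. Lemma~\ref{limit} gives $E^*(\alpha_i)>E^*(\alpha_j)$ for all even $i$ and odd $j$.

Finally, consider the set $\{\lambda:E(\alpha_1,\lambda)\leqslant e_*-c\delta/2\}$. By Lemma~\ref{limit}, it contains points of order $\epsilon^{2l}$ for the indices $l$ of $n$ different wide intervals. A value $e_{\alpha_1}(\vartheta)<e_*$ requires $k>0$, so that $S(\vartheta)/\alpha_1$ is interior to an interval of the partition. By Lemma~\ref{limit}(a), for small $\epsilon$ the set therefore contains none of the points $\epsilon^{2l+1}$, $1\leqslant l<J$. It has at least $n$ components. \qed

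\subsection{Proof of Theorem~\ref{anycurve}}

First fix $\nu$, a number $m>0$ and $\Delta_0\leqslant\min\operatorname{supp}\nu$, so that $\chi\Delta_0\leqslant1$. Take the prior $(1-m/A^2)\delta_A+(m/A^2)\delta_{-A}$. The proximal map is $r\mapsto(r-\theta)_+$. As $A\to\infty$, uniformly for bounded $(\tau,\theta)$,
\[
s=1+o(1),\qquad\cE=\tau+\theta^2+m+o(1).
\]
For $\alpha\in I$ define $u_\alpha$ by $\alpha G(u_\alpha)=1$. By Lemma~\ref{compact}, \eqref{fpc} and \eqref{short}, solutions with bounded error satisfy $u=u_\alpha+o(1)$ and
\[
(1-\psi(u_\alpha))\,\cE=m+\theta^2+\chi(u_\alpha)\Delta_0+o(1).
\]
Conversely, take $\theta=1/A$ and define $u$ by \eqref{fpc}. The difference of the two sides of \eqref{short} converges to an increasing affine function of $\tau$ with a positive root. So solutions with bounded error and $\theta=1/A$ exist. Since $u\chi=1-\psi$, we conclude that
\begin{equation}\label{nnlimit}
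E^*(\alpha)\to\frac m{1-\psi(u_\alpha)}+\frac{\Delta_0}{u_\alpha}\qquad\text{uniformly on }I.
\end{equation}

It remains to choose $\nu$. Take $v_1>\log\max I$, extend $\varphi$ to a positive continuous function on $[1,e^{v_1}]$, and put $Q(v)=\int_0^v\varphi(e^{v'})\,dv'$. Let $W$ be the minimum of $v_1$ and a standard exponential variable, and let $\nu$ be the law of $\exp(Q(W)/\epsilon)$.

Write $\varsigma(x)=1/(1+e^{-x})$ and $u=\exp(Q(v)/\epsilon)$. As $\epsilon\to0$, locally uniformly in $v\in(0,v_1)$,
\begin{align*}
G(u)&=\E\,\varsigma\Big(\frac{Q(W)-Q(v)}\epsilon\Big)\to e^{-v},\\
\frac{G(u)(1-\psi(u))}\epsilon&=\E\,\frac1\epsilon\,\varsigma'\Big(\frac{Q(W)-Q(v)}\epsilon\Big)\to\frac{e^{-v}}{Q'(v)} .
\end{align*}
The second limit is the density of $Q(W)$ at $Q(v)$. Hence $u_\alpha$ corresponds to $v=\log\alpha+o(1)$, and $\epsilon/(1-\psi(u_\alpha))\to\varphi(\alpha)$ uniformly on $I$. Take $m=\Delta_0=\epsilon$ small, and then $A$ large in \eqref{nnlimit}. \qed

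\end{document}
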